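\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}{\Pi_{\cK}}
\newcommand{\Tbar}{\bar{T}}
\newcommand{\Div}[3]{\cD_{#1}\left(#2 \,\middle\|\, #3\right)}
\newcommand{\NSGD}{\textsf{Noisy-SGD}}

\title{Privacy of Noisy Stochastic Gradient Descent: \\ All Iterations from One Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
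\maketitle

\begin{abstract}
Altschuler and Talwar proved that, for smooth convex losses on a bounded domain, the privacy loss of noisy stochastic gradient descent stops growing after a burn-in period, and they determined it up to a constant factor. We give a short, self-contained proof of this theorem over its whole range of parameters.

The upper bound rests on one observation: if a single iteration hides both a changed datapoint and a displacement of size $a$, then $k$ iterations hide the datapoint and a displacement of size $ka$, at $k$ times the cost. In terms of test functions, this is a one-line induction. The single iteration is handled by Taylor's formula and H\"older's inequality. No shifted divergence, auxiliary process, composition theorem, or amplification theorem is used. We also give a direct proof of the lower bound for every initialization, every number of iterations, and every admissible noise level.
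\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The standard way to fit a model to sensitive data is \NSGD: run projected stochastic gradient descent, and perturb each gradient with Gaussian noise. Classical analyses~\cite{BST14,Abadi16} charge for every iteration, so their guarantees deteriorate without limit. Altschuler and Talwar~\cite{AT22} (see also the journal version with Bok~\cite{ABT24}) showed that the truth is different when only the last iterate is released. For smooth convex losses on a bounded domain, the privacy loss grows linearly for a while and then levels off.

The statement is elementary, but its proofs pass through a fair amount of machinery.

\begin{question}\label{q:main}
Can the privacy loss of \NSGD{} be derived directly from the definition of the R\'enyi divergence?
\end{question}

This paper gives such a derivation. We review the existing proofs in \S\ref{ssec:prev}, state the result in \S\ref{ssec:cont}, and explain the argument in \S\ref{ssec:tech}.

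\subsection{Previous approaches and limitations}\label{ssec:prev}

We know of two routes to the upper bound.

\paragraph*{Proofs by shifted divergences.} The original proof~\cite{AT22} divides the noise into two parts. One part hides the changed datapoint. It is analyzed by composition and by the bound of Mironov, Talwar, and Zhang~\cite{MTZ19} on the Sampled Gaussian Mechanism, itself a case analysis of several pages. The other part hides the distance between the two runs. It is analyzed conditionally on the first, with the shifted R\'enyi divergences of~\cite{FMTT18}. The two costs are then balanced, and short runs and large batches are treated separately. Later extensions keep this architecture~\cite{CL25,BFG25}.

\paragraph*{Proofs by auxiliary processes.} The simplest earlier approach that we know is that of Bok, Su, and Altschuler~\cite{BSA24}, which works with tradeoff functions. It replaces shifted divergences by a third process that starts on one run and ends on the other. One must still build this process, track its distance to its target, apply a composition theorem along it, choose its schedule of shifts, and incorporate amplification by subsampling.

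\subsection{Contributions}\label{ssec:cont}

A dataset $\cX$ specifies losses $f_1,\dots,f_n$ that are convex, $L$-Lipschitz, and $M$-smooth. Let $\cK\subset\R^d$ be a closed convex set of diameter $D$. From an initialization $\omega_0\in\cK$ and with stepsize $\eta\le 2/M$, \NSGD{} computes
\begin{equation}\label{eq:sgd}
\omega_{t} = \proj\Big[\omega_{t-1}-\frac{\eta}{b}\sum_{i\in B_t}\nabla f_i(\omega_{t-1})+\eta\sigma Z_t\Big],\qquad t=1,\dots,T,
\end{equation}
and releases $\omega_T$. Here $B_t$ is a uniformly random $b$-subset of $[n]$ and $Z_t\sim\cN(0,I_d)$, all independent. Our contribution is a new proof of the following theorem.

\begin{theorem}[Informal; Theorem 1.3 of~\cite{AT22}]\label{thm:main}
Under mild conditions on the parameters, \NSGD{} is $(\alpha,\eps)$-R\'enyi differentially private with
\[
\eps\lesssim\frac{\alpha L^2}{n^2\sigma^2}\min\Big\{T,\frac{Dn}{L\eta}\Big\},
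\]
and this rate cannot be improved by more than a constant factor.
\end{theorem}

The formal version consists of Theorems 3.1 and 4.1 of~\cite{AT22}. These are implied by our Theorems~\ref{thm:ub} and~\ref{thm:lb}, respectively. As in~\cite{AT22}, the lower bound matches the upper bound for $\alpha$ of constant size.

\begin{remark}[Constants]
The constant in our upper bound is explicit, but much larger than the one obtained from the calculations in~\cite{AT22}. The slack comes from the one-iteration estimate, where we have favored brevity; compare \S\ref{ssec:full}.
\end{remark}

\begin{remark}[Scope of the lower bound]
The argument written in~\cite[Appendix A.4]{AT22} starts at the midpoint of an interval and rules out one fixed level of privacy. This yields the stated rate when $\sigma$ is comparable to its largest admissible value. Our argument is of similar length, and also covers the smaller $\sigma$ and the other initializations that the statement allows.
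\end{remark}

\subsection{Techniques}\label{ssec:tech}

\paragraph*{Upper bound on privacy.} Changing one datapoint moves an iterate by roughly $a=\eta L/n$ on average. It should therefore cost only a constant factor more to hide, in the same iteration, a displacement of size $a$ in the starting point. So we strengthen the usual one-iteration guarantee to
\begin{center}
\emph{one iteration on adjacent datasets, from points at distance $\le a$, has divergence $\le\eps_1$.}
\end{center}
The stronger statement is the one that iterates well: $k$ iterations from points at distance $\le ka$ have divergence $\le k\eps_1$ (Proposition~\ref{prop:iterate}). Equal starting points give the bound $T\eps_1$. Once $ka\ge D$, every pair of starting points qualifies, so everything before the last $k$ iterations is irrelevant. Both branches of the minimum in Theorem~\ref{thm:main} thus come from one inequality, and there is nothing to optimize.

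The one-iteration guarantee compares two Gaussians with small random means. Expanding the R\'enyi integral to second order reduces it to three moment estimates (Lemma~\ref{lem:gauss}), which hold for all batch sizes at once.

\paragraph*{Lower bound on privacy.} Following~\cite{AT22}, we use linear losses on an interval, so that the two runs are clipped random walks with different drifts. We separate them with a linear test function. This requires only the mean of one walk and an exponential moment of the other.

\subsection{Other related work}

Using the diameter to forget all but the last $Dn/(L\eta)$ iterations is the idea of~\cite{AT22}. Paying for a displacement in small installments goes back to~\cite{ATW06} for diffusions and to~\cite{FMTT18} in privacy; see~\cite{BBGG19} for a coupling formulation. Our test-function inequalities are Harnack inequalities in the sense of Wang~\cite{Wang97}.

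The closest relatives of Proposition~\ref{prop:iterate} are due to Altschuler and Chewi. In~\cite[Theorem 3.2]{AC23} they pass from one-step to multi-step R\'enyi bounds for a single kernel, using an auxiliary process and their shifted composition rule. That paper also develops the duality with Harnack inequalities and gives some proofs in dual form. In~\cite[Theorem 3.1 and Appendix A]{AC24} they treat two kernels, under a ``cross-regularity'' hypothesis of the same kind as ours. They use it only in the last step, and otherwise measure the difference between the kernels in a Wasserstein metric. For R\'enyi divergences that metric is $W_\infty$, which in our setting can be of order $\eta L/b$ rather than $\eta L/n$. Using the hypothesis at every step, as we do, retains the benefit of subsampling.

Second-order expansions for subsampled Gaussians appear in~\cite{Abadi16,BDRS18,MTZ19}, and our coupling of batches is a standard one. The lower bound borrows two devices from queueing theory: Lindley's recursion~\cite{Lindley52} and Kingman's martingale bound~\cite{Kingman64}.

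\subsection{Organization}

Section~\ref{sec:prelim} lists the textbook facts that we use. Sections~\ref{sec:ub} and~\ref{sec:lb} prove the upper and lower bounds, and can be read independently. Section~\ref{sec:ext} records two variants, and Section~\ref{sec:disc} poses two questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notation.} The Euclidean norm is $|\cdot|$. For a Markov kernel $P$, the law after $k$ steps from $x$ is $P^k_x$, and $P^kg(x)=\int g\,dP_x^k$. Inside a divergence, a random variable stands for its law.

\subsection{Convex optimization}\label{ssec:convex}

The upper bound uses two properties of each loss $f$ on $\cK$. First, $|\nabla f|\le L$. Second, $\omega\mapsto\omega-\eta\nabla f(\omega)$ is $1$-Lipschitz, which is the standard consequence of convexity, $M$-smoothness, and $\eta\le2/M$~\cite{Nesterov}. Averages of such maps are $1$-Lipschitz, and so is $\proj$. Hence, for a fixed batch and fixed noise, the update~\eqref{eq:sgd} is a $1$-Lipschitz map of $\cK$ into itself.

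\subsection{R\'enyi differential privacy}

For $\alpha>1$, the R\'enyi divergence is $\Div{\alpha}{\mu}{\nu}=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha\,d\nu$ if $\mu\ll\nu$, and $\infty$ otherwise. We write $\cD_1$ for the KL divergence. By Jensen's inequality, $\cD_\alpha$ is nondecreasing in $\alpha\ge1$. Two datasets are \emph{adjacent} if they differ in at most one entry. An algorithm is \emph{$(\alpha,\eps)$-RDP} if $\cD_\alpha$ between its outputs on any two adjacent datasets is at most $\eps$~\cite{Mironov17}.

\begin{lemma}[Dual form of the R\'enyi divergence]\label{lem:dual}
Let $\alpha>1$ and $p=\alpha/(\alpha-1)$. Then $\Div{\alpha}{\mu}{\nu}\le\eps$ if and only if
\begin{equation}\label{eq:dual}
\Big(\int g\,d\mu\Big)^p\le e^{\eps}\int g^p\,d\nu\qquad\text{for all bounded measurable } g\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Both conditions force $\mu\ll\nu$. The first then says that $\|d\mu/d\nu\|_{L^\alpha(\nu)}\le e^{\eps/p}$. The second says the same, by the duality between $L^\alpha(\nu)$ and $L^p(\nu)$.
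\end{proof}

Two familiar properties can be read off~\eqref{eq:dual}. A bound $\cD_\alpha\le\eps$ survives applying the same map to both measures (compose $g$ with the map). It also survives averaging over a random pair $(\mu,\nu)$ that always satisfies it (use Jensen's inequality on the left).

\subsection{Three probabilistic inequalities}

The following are needed only for the lower bound. See~\cite[Chapters 4 and 5]{BLM13} for the first two, and~\cite{Durrett} for the third.

\begin{itemize}
\item[(F1)] \underline{Gibbs variational inequality.} For bounded real random variables $W,W'$ and $\lambda\in\R$,
\[\Div{1}{W'}{W}\ge\lambda\,\E W'-\log\E e^{\lambda W}.\]
\item[(F2)] \underline{Gaussian concentration.} If $W$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\log\E e^{\lambda W}\le\lambda\,\E W+\lambda^2c^2/2$.
\item[(F3)] \underline{Maximal inequalities.} A square-integrable martingale satisfies $\E\max_{t\le T}S_t^2\le4\,\E S_T^2$. A nonnegative supermartingale started at $1$ reaches a level $r>0$ with probability at most $1/r$.
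\end{itemize}

\section{Upper bound on privacy}\label{sec:ub}

Throughout this section, $q:=b/n$ and $s:=L/(b\sigma)$, so that $qs=L/(n\sigma)$.

\begin{theorem}[Privacy upper bound]\label{thm:ub}
In the setting of \S\ref{ssec:cont}, let $T\ge1$, $b\le n$, and $\omega_0\in\cK$ be arbitrary. Suppose that $\sigma\ge8L/b$ and that $\alpha>1$ satisfies
\begin{equation}\label{eq:range}
\alpha q\,\big(e^{8\alpha s^2}-1\big)\le1.
\end{equation}
Then \NSGD{} is $(\alpha,\eps)$-RDP for
\[
\eps=6000\,\frac{\alpha L^2}{n^2\sigma^2}\min\{T,\Tbar\},\qquad\text{where }\Tbar:=\Big\lceil\frac{Dn}{L\eta}\Big\rceil.
\]
\end{theorem}

\begin{remark}[The range of~\cite{AT22} is covered]\label{rem:range}
Since $s\le1/8$ and $2(e^{1/4}-1)<1$, condition~\eqref{eq:range} is automatic for $\alpha\le2$. Theorem 3.1 of~\cite{AT22} assumes $\sigma>8\sqrt2L/b$ and $\alpha\le\alpha^*$, where one of the constraints defining $\alpha^*$ is
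\[
\alpha^*\le\frac1{16s^2}\log\Big(1+\frac1{q(\alpha^*-1)}\Big)-\log\frac1{8s^2}.
\]
Dropping the last term shows that $(\alpha-1)q(e^{16\alpha s^2}-1)\le1$ at $\alpha=\alpha^*$, and hence for all $1<\alpha\le\alpha^*$. For $\alpha\ge2$ this implies~\eqref{eq:range}, because $\alpha\le2(\alpha-1)$ and $2(e^x-1)\le e^{2x}-1$.
\end{remark}

We prove two ingredients in \S\ref{ssec:iterate} and \S\ref{ssec:gauss}, and combine them in \S\ref{ssec:ubproof}.

\subsection{From one iteration to many}\label{ssec:iterate}

\begin{prop}[Costs add, and so do distances]\label{prop:iterate}
Let $\alpha>1$, and let $P,Q$ be Markov kernels on a convex set $\cK$. Suppose that $P_x$ is the law of $\Phi(x)$ for a random $1$-Lipschitz map $\Phi:\cK\to\cK$. If the statement
\begin{equation}\label{eq:iterate}
\Div{\alpha}{P^k_x}{Q^k_y}\le k\eps_1\qquad\text{for all $x,y\in\cK$ with } |x-y|\le ka
\end{equation}
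holds for $k=1$, then it holds for every $k\ge1$.
\end{prop}

\begin{proof}
Assume~\eqref{eq:iterate} for $k$, and let $|x-y|\le(k+1)a$. Pick $z$ on the segment $[x,y]$ with $|x-z|\le ka$ and $|z-y|\le a$. We use the dual form~\eqref{eq:dual} throughout. Given a bounded $g\ge0$, put $h:=(e^{k\eps_1}Q^k(g^p))^{1/p}$. Since $|\Phi(x)-\Phi(z)|\le ka$, the induction hypothesis gives $P^kg(\Phi(x))\le h(\Phi(z))$. Take expectations, and then apply the case $k=1$ to the function $h$ and the pair $(z,y)$:
\[
\big(P^{k+1}g(x)\big)^p\le\big(Ph(z)\big)^p\le e^{\eps_1}\,Q(h^p)(y)=e^{(k+1)\eps_1}\,Q^{k+1}(g^p)(y).\qedhere
\]
\end{proof}

\subsection{Gaussians with small random means}\label{ssec:gauss}

\begin{lemma}\label{lem:gauss}
Let $q\in(0,1]$, $s\in(0,1/8]$, and $\alpha\ge2$ satisfy~\eqref{eq:range}. Let $U,V$ be random vectors with
\[
|U|\le2s\xi\qquad\text{and}\qquad|V|\le2s\xi+qs,\qquad\text{where }\xi\sim\mathrm{Bernoulli}(q).
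\]
If $Z\sim\cN(0,I_d)$ is independent of $(U,V)$, then $\Div{\alpha}{Z+U}{Z+V}\le3000\,\alpha q^2s^2$.
\end{lemma}

\begin{proof}
All densities, integrals, and norms $\|\cdot\|_r$ are with respect to $\cN(0,I_d)$. The density of $Z+w$ is $\ell_w(z)=e^{\langle w,z\rangle-|w|^2/2}$, and $\int\ell_w^r=e^{r(r-1)|w|^2/2}$. The densities of $Z+U$ and $Z+V$ are $u=\E\ell_U$ and $v=\E\ell_V$. We need three estimates.

\begin{itemize}
\item[(i)] \underline{$u$ is close to $v$.} Let $|w|\le3/8$ and $x=e^{|w|^2}$, so that $x\le1.2$ and $x-1\le1.2|w|^2$. Then
\[
\textstyle\int(\ell_w-1)^4=x^6-4x^3+6x-3=(x-1)^2(x^4+2x^3+3x^2-3)\le16|w|^4.
\]
By Minkowski's inequality, $\|u-v\|_4\le2\,\E|U|+2\,\E|V|\le10qs$.

\item[(ii)] \underline{$u$ is not too large.} By Minkowski's inequality and~\eqref{eq:range},
\[\|u\|_{4\alpha}\le1-q+qe^{8\alpha s^2}\le e^{1/\alpha}.\]

\item[(iii)] \underline{$v$ is not too small.} By Jensen's inequality, $v(z)\ge e^{\langle\E V,z\rangle-\E|V|^2/2}$. Also $|\E V|^2\le\E|V|^2\le9qs^2\le9/(8\alpha^2)$, where the last step uses~\eqref{eq:range}. Hence
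\[\|1/v\|_{4\alpha}\le e^{2\alpha|\E V|^2+\E|V|^2/2}\le e^{3/\alpha}.\]
\end{itemize}

Taylor's formula gives $t^\alpha\le1+\alpha(t-1)+\binom\alpha2(t-1)^2(1+t^{\alpha-2})$ for $t>0$. Set $t=u/v$, multiply by $v$, and integrate. The linear term vanishes because $\int u=\int v$, so
\begin{align*}
\int u^\alpha v^{1-\alpha}-1
&\le\binom\alpha2\int(u-v)^2\big(v^{-1}+u^{\alpha-2}v^{1-\alpha}\big)\\
&\le\binom\alpha2\|u-v\|_4^2\Big(\|1/v\|_{4\alpha}+\|u\|_{4\alpha}^{\alpha-2}\,\|1/v\|_{4\alpha}^{\alpha-1}\Big)
\le\binom\alpha2\,100q^2s^2\,\big(e^{3/2}+e^4\big).
\end{align*}
The second step is H\"older's inequality, which applies because $\frac24+\frac{2\alpha-3}{4\alpha}\le1$. The lemma follows from $e^{3/2}+e^4\le60$ and $\log t\le t-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ub}}\label{ssec:ubproof}

It suffices to treat $\alpha\ge2$ with the constant $3000$. Indeed, smaller orders then follow from $\cD_\alpha\le\cD_2$, since the order $2$ always satisfies~\eqref{eq:range}.

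Let $\cX'$ be obtained from $\cX$ by replacing $f_{i^*}$ with $f'_{i^*}$. Let $P$ and $Q$ be the kernels of the update~\eqref{eq:sgd} on $\cX$ and $\cX'$. Set $a:=\eta L/n$ and $\eps_1:=3000\,\alpha q^2s^2$.

\subsubsection*{Step 1: One iteration}

Fix $x,y\in\cK$ with $|x-y|\le a$. Generate the batch as follows. Draw a uniform $b$-subset $A$ of $[n]\setminus\{i^*\}$, a uniform $j\in A$, and an independent $\xi\sim\mathrm{Bernoulli}(q)$. Use $A$ if $\xi=0$, and use $A$ with $j$ replaced by $i^*$ if $\xi=1$. (When $b=n$, take $A=[n]$ and $j=i^*$.) The result is a uniform $b$-subset of $[n]$.

Condition on $(A,j)$, and let $\psi(\omega):=\omega-\frac\eta b\sum_{i\in A}\nabla f_i(\omega)$. The update from $x$ on $\cX$ and the update from $y$ on $\cX'$ are the images of $Z+U$ and $Z+V$ under the same map $z\mapsto\proj[\psi(x)+\eta\sigma z]$, where
\[
U=\xi\,\frac{\nabla f_j(x)-\nabla f_{i^*}(x)}{b\sigma},\qquad
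V=\xi\,\frac{\nabla f_j(y)-\nabla f'_{i^*}(y)}{b\sigma}+\frac{\psi(y)-\psi(x)}{\eta\sigma}.
\]
Gradients have norm at most $L$, the map $\psi$ is $1$-Lipschitz, and $a/(\eta\sigma)=qs$. So Lemma~\ref{lem:gauss} applies. Averaging over $(A,j)$ gives $\Div{\alpha}{P_x}{Q_y}\le\eps_1$.

\subsubsection*{Step 2: All iterations}

By Step 1, \S\ref{ssec:convex}, and Proposition~\ref{prop:iterate}, the bound~\eqref{eq:iterate} holds for every $k$. Taking $k=T$ and $x=y=\omega_0$ bounds the privacy loss by $T\eps_1$. If $T>\Tbar$, take $k=\Tbar$ instead. Since $\Tbar a\ge D$, we get $\cD_\alpha(P_x^{\Tbar}\,\|\,Q_y^{\Tbar})\le\Tbar\eps_1$ for \emph{all} $x,y\in\cK$. Averaging over independent $x\sim P^{T-\Tbar}_{\omega_0}$ and $y\sim Q^{T-\Tbar}_{\omega_0}$ bounds the privacy loss by $\Tbar\eps_1$. \qed

\section{Lower bound on privacy}\label{sec:lb}

\begin{theorem}[Privacy lower bound]\label{thm:lb}
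Let $\cK=[-D/2,D/2]$, and suppose that $D\ge1000\,\eta L$ and $0<\sigma^2\le DL/(750\,\eta n)$. For every $T\ge1$, $b\le n$, and $\omega_0\in\cK$, there are adjacent datasets of $L$-Lipschitz linear losses on which the outputs $W_T,W_T'$ of \NSGD{} satisfy
\[
\Div{\alpha}{W_T'}{W_T}\ge\frac1{100}\,\frac{L^2}{n^2\sigma^2}\min\Big\{T,\frac{Dn}{L\eta}\Big\}\qquad\text{for all }\alpha\ge1.
\]
\end{theorem}

The hypotheses are exactly those of~\cite[Theorem 4.1]{AT22}, with its constants $c_D=10^3$ and $c_\sigma=10^{-3}$. The conclusion implies the one stated there, with $\bar\alpha=100$ and $c_\alpha=10^{-7}$.

\paragraph*{Proof of Theorem~\ref{thm:lb}.} By monotonicity, we may take $\alpha=1$. After a translation and possibly a reflection, $\cK=[0,D]$ and $\omega_0\le D/2$. Put $a:=\eta L/n$ and $\tau:=\eta\sigma$. Then $\tau^2\le aD/750$, and the goal is
\begin{equation}\label{eq:goal}
\Div{1}{W_T'}{W_T}\ge\frac{\min\{a^2T,\,aD\}}{100\,\tau^2}.
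\end{equation}

\medskip\noindent\underline{Construction.} Let $\delta\in\{0,a/4\}$, to be chosen below. In $\cX$, every loss has slope $\delta/\eta$. In $\cX'$, the last slope is lowered by $L$. All slopes lie in $[-L,L]$. With shared noise, the two runs $W_t$ and $W_t'$ are random walks clipped to $[0,D]$, with increments
\[
\zeta_t=\tau Z_t-\delta\qquad\text{and}\qquad\zeta_t'=\zeta_t+Y_t,\qquad\text{where }Y_t:=\tfrac{\eta L}{b}\,\mathbf 1\{n\in B_t\}.
\]
The $Y_t$ are i.i.d.\ and independent of the noise, with $\E Y_t=a$ and $\E Y_t^2\le aD/1000$. Clipping is monotone, so $W_T'\ge W_T$.

Let $S_t$ and $S_t'$ be the partial sums of the increments, with $S_0=S_0'=0$. Removing the barrier at $0$ can only lower a walk, and removing the barrier at $D$ can only raise it. Unrolling the two one-barrier recursions gives
\begin{equation}\label{eq:lindley}
\min\Big\{\omega_0+S_T,\;D+\min_{0\le j\le T}(S_T-S_j)\Big\}\;\le\;W_T\;\le\;\max\Big\{\omega_0+S_T,\;\max_{0\le j\le T}(S_T-S_j)\Big\}.
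\end{equation}
The right inequality is an equality if the range $\max_tS_t-\min_tS_t$ is at most $D/2$, because the walk without the upper barrier then never exceeds $D$. The same statements hold for $W'$ and $S'$.

\medskip\noindent\underline{Short runs: $aT\le D/10$.} Take $\delta=0$. Let $J$ be the (almost surely unique) time at which $S_0,\dots,S_T$ is smallest, let $R$ be the range of this sequence, and let $Y:=\sum_{t\le T}Y_t$. We claim that
\begin{equation}\label{eq:gap}
W_T'-W_T\ge\sum_{t>J}Y_t-\frac2D\,Y(R+Y).
\end{equation}
If $R+Y>D/2$, the right side is at most $0$. Otherwise $S'$ has range at most $D/2$, and~\eqref{eq:lindley} gives $W_T'\ge\max\{\omega_0+S_T',\,S_T'-S_J'\}\ge W_T+\sum_{t>J}Y_t$. This proves~\eqref{eq:gap}.

The reversed walk $(S_{T-t}-S_T)_t$ has the same law as $S$ and is smallest at time $T-J$, so $\E J=T/2$. By (F3), $\E R\le4\tau\sqrt T\le D/21$. Also $\E Y^2\le aT(aT+D/1000)$. Since $(J,R)$ is independent of the $Y_t$, taking expectations in~\eqref{eq:gap} gives
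\[
\E W_T'-\E W_T\ge aT\Big(\frac12-2\Big(\frac1{21}+\frac1{10}+\frac1{1000}\Big)\Big)\ge\frac{aT}5.
\]
Finally, $W_T$ is a $\tau\sqrt T$-Lipschitz function of $(Z_1,\dots,Z_T)$. So (F1) and (F2) with $\lambda=a/(5\tau^2)$ yield
\[
\Div{1}{W_T'}{W_T}\ge\frac{\lambda aT}5-\frac{\lambda^2\tau^2T}2=\frac{a^2T}{50\,\tau^2}.
\]

\medskip\noindent\underline{Long runs: $aT>D/10$.} Take $\delta=a/4$, so that the two walks drift in opposite directions. Define
\[
H:=\max_{0\le j\le T}\sum_{t>j}\zeta_t\qquad\text{and}\qquad H':=\max_{0\le j\le T}\sum_{t>j}\Big(\frac a2-\zeta_t'\Big).
\]
By~\eqref{eq:lindley},
\[
W_T\le\omega_0+H\qquad\text{and}\qquad W_T'\ge\min\Big\{\omega_0+\frac{aT}2,\,D\Big\}-H'\ge\omega_0+\frac D{20}-H'.
\]
Let $\theta:=a/(2\tau^2)$ and $\theta':=200/D$. Then $\E e^{\theta\zeta_t}=1$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also have
\[
\log\E e^{\theta'(a/2-\zeta_t')}\le-\frac{\theta'a}4+\frac{\theta'^2}2\big(\tau^2+\E Y_t^2\big)\le\theta'a\Big(-\frac14+\frac{100}{750}+\frac{100}{1000}\Big)<0.
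\]
Read backwards from time $T$, the exponentiated sums are therefore nonnegative supermartingales. By (F3), $\Prob[H\ge x]\le e^{-\theta x}$ and $\Prob[H'\ge x]\le e^{-\theta'x}$ for $x\ge0$. Integrating these tails gives $\E e^{\theta H/2}\le2$ and $\E H'\le D/200$. So (F1) with $\lambda=\theta/2$ yields
\[
\Div{1}{W_T'}{W_T}\ge\frac a{4\tau^2}\Big(\frac D{20}-\frac D{200}\Big)-\log2=\frac9{800}\,\frac{aD}{\tau^2}-\log2\ge\frac{aD}{100\,\tau^2},
\]
where the last step uses $aD/\tau^2\ge750$. Thus~\eqref{eq:goal} holds in both cases. \qed

\section{Extensions}\label{sec:ext}

Two further bounds of~\cite{AT22} follow from the same induction.

\subsection{Strongly convex losses}

If the losses are $m$-strongly convex and $\eta<2/M$, then the update is $c$-Lipschitz for any $c\in(0,1)$ with $c\ge\max\{|1-\eta m|,|1-\eta M|\}$. The proof of Proposition~\ref{prop:iterate} then works with the distance $ka$ replaced by $r_k$, where $r_1=a$ and $r_{k+1}=a+r_k/c$: choose $z$ with $|x-z|\le r_k/c$ and $|z-y|\le a$. Since $r_k\ge ac^{1-k}$, Theorem~\ref{thm:ub} holds with the logarithmic burn-in
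\[
\Tbar=1+\Big\lceil\frac{\log\max\{1,Dn/(L\eta)\}}{\log(1/c)}\Big\rceil.
\]

\subsection{Full-batch updates}\label{ssec:full}

If $b=n$, Lemma~\ref{lem:gauss} is unnecessary. From points at any distance $a$, the two unprojected updates are Gaussians whose means differ by at most $a+2\eta L/n$. So we may take $\eps_1=\alpha(a+2\eta L/n)^2/(2\eta^2\sigma^2)$. Choosing $a=D/k$ in Step 2 gives, for all $\alpha>1$ and $\sigma>0$,
\[
\eps\le\frac{\alpha}{2\eta^2\sigma^2}\min_{1\le k\le T}k\Big(\frac Dk+\frac{2\eta L}n\Big)^2.
\]
This is the non-asymptotic convergent bound of~\cite[Appendix B.1]{AT22}, with $D$ in place of the slightly larger $D+2\eta L/n$.

\section{Discussion}\label{sec:disc}

Proposition~\ref{prop:iterate} places no restriction on the order $\alpha>1$ or on the noise. This suggests two questions about a single iteration.

\begin{itemize}
\item \underline{Sharp constants?} Which $U$ and $V$ are extremal in Lemma~\ref{lem:gauss}? An answer would turn the proof into a numerical privacy accountant that does not split the noise.
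\item \underline{Other noise?} In the upper bound, Gaussianity enters only through Lemma~\ref{lem:gauss}. Which other additive noise distributions admit a comparable estimate?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{Abadi16} M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar, and L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.

\bibitem{ABT24} J.~M. Altschuler, J.~Bok, and K.~Talwar. On the privacy of noisy stochastic gradient descent for convex optimization. \emph{SIAM Journal on Computing}, 2024.

\bibitem{AC23} J.~M. Altschuler and S.~Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

\bibitem{AC24} J.~M. Altschuler and S.~Chewi. Shifted composition III: Local error framework for KL divergence. arXiv:2412.17997, 2024.

\bibitem{AT22} J.~M. Altschuler and K.~Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. In \emph{NeurIPS}, 2022. Numbering refers to the full version, arXiv:2205.13710.

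\bibitem{ATW06} M.~Arnaudon, A.~Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bulletin des Sciences Math\'ematiques}, 2006.

\bibitem{BBGG19} B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek. Privacy amplification by mixing and diffusion mechanisms. In \emph{NeurIPS}, 2019.

\bibitem{BST14} R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem{BSA24} J.~Bok, W.~Su, and J.~M. Altschuler. Shifted interpolation for differential privacy. In \emph{ICML}, 2024. arXiv:2403.00278.

\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BFG25} M.~Bravo, J.~P. Flores-Mella, and C.~Guzm\'an. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

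\bibitem{BDRS18} M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke. Composable and versatile privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem{CL25} E.~Chien and P.~Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. In \emph{ICLR}, 2025. arXiv:2410.01068.

\bibitem{Durrett} R.~Durrett. \emph{Probability: Theory and Examples}. Cambridge University Press, fifth edition, 2019.

\bibitem{FMTT18} V.~Feldman, I.~Mironov, K.~Talwar, and A.~Thakurta. Privacy amplification by iteration. In \emph{FOCS}, 2018.

\bibitem{Kingman64} J.~F.~C. Kingman. A martingale inequality in the theory of queues. \emph{Proceedings of the Cambridge Philosophical Society}, 1964.

\bibitem{Lindley52} D.~V. Lindley. The theory of queues with a single server. \emph{Proceedings of the Cambridge Philosophical Society}, 1952.

\bibitem{Mironov17} I.~Mironov. R\'enyi differential privacy. In \emph{CSF}, 2017.

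\bibitem{MTZ19} I.~Mironov, K.~Talwar, and L.~Zhang. R\'enyi differential privacy of the sampled Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Wang97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probability Theory and Related Fields}, 1997.

\end{thebibliography}

\end{document}
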